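# A Short Proof of Consistency for Absolute Deviations Estimators of Convex Functions When the Median Is Unique

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex function on $[0,1]^d$ can be estimated from noisy observations by minimizing the sum of absolute deviations over all convex functions. Luo & Lim (2016) state that this estimator converges almost surely to the true function, uniformly on interior cubes. Their setting has iid observations, a positive design density, and integrable errors that are nonpositive with conditional probability one half. Their proof also requires, tacitly, that zero be the only median of the errors, and we show that the statement is false without this condition. With it, we give a four-step proof that rests on the subgradient inequality and the strong law of large numbers for real random variables. The proof needs neither a covering nor a compactness theorem for a class of functions. When the median is not unique, the same argument bounds the limiting error by the largest absolute value of a median.

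**Keywords:** convex regression, least absolute deviations, strong consistency, median

## 1. Introduction

We consider estimating a convex function $f_*:[0,1]^d\to\mathbb R$ from observations
$$Y_i=f_*(X_i)+\varepsilon_i,\qquad 1\le i\le n,$$
where the pairs $(X_i,\varepsilon_i)$ are independent and identically distributed (iid), $X_1$ has a positive density, $\mathbb E|\varepsilon_1|<\infty$, and $\mathbb P(\varepsilon_1\le 0\mid X_1)=1/2$. A least absolute deviations estimator is any minimizer of
$$\varphi_n(g)=\frac1n\sum_{i=1}^n|Y_i-g(X_i)|$$
over the set $\mathcal C$ of convex functions $g:[0,1]^d\to\mathbb R$.

The least squares counterpart goes back to Hildreth (1954). Its consistency was proved by Hanson & Pledger (1976) for $d=1$, and by Seijo & Sen (2011) and Lim & Glynn (2012) for general $d$. Lim & Luo (2014) advocated absolute deviations because the fit can then be computed by linear programming.

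The consistency theorem for this fit is due to Luo & Lim (2016), whose proof is the only one we know of. It has fourteen steps and six lemmas, and it uses the $\epsilon$-nets of Bronshtein (1976). There are also general consistency theorems in the tradition of Wald (1949), such as that of Royset & Wets (2020), which locates the cluster points of estimators in a space of semicontinuous functions. To use that theorem here, one would still have to verify semicontinuity of the loss, exclude degenerate limits, and pass to uniform convergence.

The statement of Luo & Lim (2016) needs one correction. Their assumptions allow the errors to have a whole interval of medians, and their conclusion can then fail (Proposition 2). We prove their conclusion when zero is the only median, which includes every case their argument covers. Under their assumptions alone, we prove that the limiting error on interior cubes is at most the largest absolute value of a median.

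Our proof writes $\varphi_n(g)-\varphi_n(f_*)$ as the sum of a term that is linear in the signs of the errors and a nonnegative remainder. Away from the boundary, the fit is nearly constant on small cubes, so the signs cancel cube by cube. Near the boundary, the fit can gain no more than the sum of the $|\varepsilon_i|$ there. The remainder must therefore be small, and this bounds the fit from above and below at once. The two proofs compare as follows.

| Task | Luo & Lim (2016) | Present proof |
|---|---|---|
| Bound values and slopes | Steps 1–8, Lemmas 1–4: perturbed simplices and matrix inverses | Step 1: one subgradient inequality |
| Control the noise | Step 9: nets of convex functions | Step 2: sums of signs over cubes |
| Use optimality | Steps 10–11, Lemmas 5–6: two competing functions, each with a case analysis | Step 3: comparison with $f_*$ alone |
| Conclude | Steps 12–14 | Step 4 |

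Several ingredients are borrowed. The plan of first bounding the fit and its slopes on an interior cube comes from Lim & Glynn (2012) and Luo & Lim (2016). The latter paper also contains inequality (3) below and the idea of counting small errors of one sign. Gao & Wellner (2017) use a supporting hyperplane to bound a convex function by its integral, and Step 1 adapts that device to bound values and slopes together. Identity (5) is a form of the identity in Knight (1998). The passage from convergence of convex functions to convergence of their subgradients is classical (Rockafellar 1970, Sections 24–25).

Section 2 fixes notation, and Section 3 states the assumptions and results. Section 4 contains the entire proof of the main theorem. The Appendix treats subgradients and the counterexample.

## 2. Definitions

The $k$th coordinate of $x\in\mathbb R^d$ is $x^k$, and $e_k$ is the $k$th unit vector. We use the norms $\|x\|_1=\sum_k|x^k|$ and $\|x\|_\infty=\max_k|x^k|$. We write $y_+=\max(y,0)$, and $I(\cdot)$ denotes an indicator.

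For $0<c<1/2$, put $\mathcal H_c=[c,1-c]^d$. A *partition of mesh $h$* divides $\mathcal H_c$ into finitely many disjoint cubes, called cells, of equal side at most $h$. The cells are taken half-open where necessary.

For $g\in\mathcal C$ and $x\in(0,1)^d$, the subdifferential $\partial g(x)$ consists of the vectors $\xi$ such that
$$g(y)\ge g(x)+\xi^T(y-x)\qquad\text{for all }y\in[0,1]^d.$$
This set is nonempty (Rockafellar 1970, Theorem 23.4).

A number $m$ is a *median* of a distribution function $F$ if $F(m-)\le 1/2\le F(m)$. A statement holds almost surely (a.s.) if it holds on an event of probability one.

## 3. The Main Result

Let $\mathcal S_n$ be the set of minimizers of $\varphi_n$ over $\mathcal C$. We first recall from Lim & Luo (2014) why minimizers exist. This fact is not used in Section 4.

**Proposition 1.** *If $X_1,\dots,X_n\in(0,1)^d$, then $\mathcal S_n$ is nonempty.*

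Indeed, numbers $g_1,\dots,g_n$ are the values at $X_1,\dots,X_n$ of a member of $\mathcal C$ exactly when there are vectors $\xi_i$ with $g_j\ge g_i+\xi_i^T(X_j-X_i)$ for all $i,j$. For one direction take subgradients, and for the other take the function $\max_i\{g_i+\xi_i^T(x-X_i)\}$. Minimizing $\varphi_n$ thus amounts to a feasible linear program whose objective is bounded below, and such a program has a solution.

We work under the following assumptions.

- **A1.** $X_1$ takes values in $[0,1]^d$ and has a positive density there.
- **A2.** The pairs $(X_i,\varepsilon_i)$ are iid and $Y_i=f_*(X_i)+\varepsilon_i$. The conditional distribution function of $\varepsilon_1$ given $X_1=x$ is denoted by $F(\cdot\mid x)$.
- **A3.** $\mathbb E|\varepsilon_1|<\infty$.
- **A4.** $F(0\mid x)=1/2$ for every $x\in[0,1]^d$.
- **A5.** $\sup_x|f_*(x)|<\infty$.

These follow from A1–A5 of Luo & Lim (2016), who also ask for a continuous density and a common error distribution. Define
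$$r=\sup\{|m|:\ m\text{ is a median of }F(\cdot\mid x)\text{ for some }x\in[0,1]^d\}.$$
Thus $r=0$ means that zero is the only median. If the error distribution does not depend on $x$, then $r$ is finite. We measure the estimation error by
$$\Delta_n(c)=\sup_{g\in\mathcal S_n}\ \sup_{x\in\mathcal H_c}|g(x)-f_*(x)|.$$

**Theorem 1.** *Let A1–A5 hold with $f_*\in\mathcal C$, and let $0<c<1/2$. Then*
$$\limsup_{n\to\infty}\Delta_n(c)\le r\qquad\text{a.s.}\tag{1}$$
*In particular, if $r=0$, then $\Delta_n(c)\to0$ a.s.*

**Theorem 2.** *Let A1–A5 hold with $f_*\in\mathcal C$ and $r=0$. If $f_*$ is differentiable at every point of a compact set $K\subset(0,1)^d$, then*
$$\sup_{g\in\mathcal S_n}\ \sup_{x\in K}\ \sup_{\xi\in\partial g(x)}\|\xi-\nabla f_*(x)\|_\infty\to0\qquad\text{a.s.}$$

The last assertion of Theorem 1 is the conclusion of Theorem 1 of Luo & Lim (2016). Taking $K$ to be a point or a cube gives the two parts of their Theorem 2.

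The condition $r=0$ is absent from their statements, but their proof depends on it. Their Lemmas 5 and 6 each end with the inequality $0\le-\epsilon\eta/4$, where, for a ball $V$,
$$\eta=\mathbb P(X_1\in V,\ -\epsilon/2\le\varepsilon_1\le0)\qquad\text{or}\qquad\eta=\mathbb P(X_1\in V,\ 0<\varepsilon_1<\epsilon/2).$$
This is a contradiction only if $\eta>0$. For a common error distribution, both probabilities are positive for every $\epsilon>0$ exactly when $r=0$. The next result shows that the condition cannot be omitted, and that the bound in (1) cannot be lowered to $\theta r$ for any fixed $\theta<1$.

**Proposition 2.** *Let $f_*=0$ and let the $X_i$ be iid uniform on $[0,1]^d$. Let the $\varepsilon_i$ be iid, independent of the $X_i$, and equal to $\pm1$ with probability $1/2$ each. Then A1–A5 hold, also in the form given by Luo & Lim (2016), and $r=1$. Almost surely,*
$$\Delta_n(c)\ge\frac{1-2c}{1+2c}\qquad\text{for all }n\ge1\text{ and }0<c<1/2.$$

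## 4. Proof of Theorem 1

Put
$$\mathcal T_n=\{g\in\mathcal C:\varphi_n(g)\le\varphi_n(f_*)\},\qquad \mathcal U_n=\{g-f_*:g\in\mathcal T_n\}.$$
The set $\mathcal T_n$ contains $f_*$ and every member of $\mathcal S_n$. Let $s_i=1$ if $\varepsilon_i>0$ and $s_i=-1$ otherwise. Then $s_i\varepsilon_i=|\varepsilon_i|$, and A4 says that $\mathbb E(s_1\mid X_1)=0$.

**Step 1.** *For each $0<c<1/2$ there is a constant $L=L(c)>0$ such that, a.s. for all large $n$, every $u\in\mathcal U_n$ satisfies*
$$|u(x)|\le L,\qquad |u(x)-u(x')|\le L\|x-x'\|_\infty\qquad(x,x'\in\mathcal H_c).\tag{2}$$

For $g\in\mathcal T_n$, the triangle inequality gives
$$\sum_{i=1}^n|g(X_i)|\le\sum_{i=1}^n\bigl(|Y_i|+|\varepsilon_i|\bigr).\tag{3}$$
Let $A$ range over $\mathcal H_c$ and the $2^d$ cubes of side $c/2$ in the corners of $[0,1]^d$. By A1, A3 and A5, we can choose $B$ so that $B\,\mathbb P(X_1\in A)>\mathbb E|Y_1|+\mathbb E|\varepsilon_1|$ for each $A$. By the strong law, a.s. for large $n$, each sum $B\sum_{i=1}^nI(X_i\in A)$ exceeds the right side of (3). For such $n$ and every $g\in\mathcal T_n$, each $A$ therefore contains a point at which $|g|\le B$.

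Let $x\in\mathcal H_c$ and $\xi\in\partial g(x)$. Take the corner cube whose $k$th side is $[1-c/2,1]$ if $\xi^k\ge0$ and $[0,c/2]$ otherwise. Choose $y$ in it with $g(y)\le B$. Then
$$g(x)+\frac c2\|\xi\|_1\le g(x)+\xi^T(y-x)\le g(y)\le B.\tag{4}$$

First apply (4) at a point $z\in\mathcal H_c$ with $g(z)\ge-B$. A subgradient $\zeta$ at $z$ has $\|\zeta\|_1\le4B/c$, so $g\ge g(z)-\|\zeta\|_1\ge-5B/c$ on all of $[0,1]^d$. With this lower bound, (4) shows that $|g(x)|$ and $\|\xi\|_1$ are at most $12B/c^2$ for every $x\in\mathcal H_c$ and $\xi\in\partial g(x)$. Moreover, $g(x)-g(x')\le\|\xi\|_1\|x-x'\|_\infty$. These bounds also apply to $f_*\in\mathcal T_n$, so (2) holds with $L=24B/c^2$.

**Step 2.** *For each $0<c<1/2$,*
$$\sup_{u\in\mathcal U_n}\Bigl|\frac1n\sum_{i=1}^ns_iu(X_i)I(X_i\in\mathcal H_c)\Bigr|\to0\qquad\text{a.s.}$$

Fix a partition of $\mathcal H_c$ of mesh $h$, and on each cell $Q$ replace $u$ by its value at the center. By (2), a.s. for large $n$, the supremum is at most
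$$Lh+L\sum_Q\Bigl|\frac1n\sum_{i=1}^ns_iI(X_i\in Q)\Bigr|.$$
Each of these finitely many averages tends to zero a.s., by A4 and the strong law. Now let $h\downarrow0$ along a sequence.

**Step 3.** *Fix $0<c<1/2$ and put*
$$D_n(u)=\frac1n\sum_{i=1}^n\bigl(s_iu(X_i)-|\varepsilon_i|\bigr)_+I(X_i\in\mathcal H_c).$$
*Then $\sup_{u\in\mathcal U_n}D_n(u)\to0$ a.s.*

The identity $|a-b|=a-b+2(b-a)_+$, with $a=|\varepsilon_i|$ and $b=s_iu(X_i)$, reads
$$|\varepsilon_i-u(X_i)|=|\varepsilon_i|-s_iu(X_i)+2\bigl(s_iu(X_i)-|\varepsilon_i|\bigr)_+.\tag{5}$$
Let $u\in\mathcal U_n$ and $0<\nu\le c$, and sum (5) over the $i\le n$ with $X_i\in\mathcal H_\nu$. By the definition of $\mathcal T_n$, the left sides add up to at most $\sum_{i=1}^n|\varepsilon_i|$. Since $\mathcal H_c\subset\mathcal H_\nu$, we obtain
$$2D_n(u)\le\frac1n\sum_{i=1}^ns_iu(X_i)I(X_i\in\mathcal H_\nu)+\frac1n\sum_{i=1}^n|\varepsilon_i|I(X_i\notin\mathcal H_\nu).$$
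The first term tends to zero a.s., uniformly in $u$, by Step 2 applied with $\nu$. The second tends a.s. to $\mathbb E[|\varepsilon_1|I(X_1\notin\mathcal H_\nu)]$. By A1, A3 and dominated convergence, this expectation tends to zero as $\nu\downarrow0$ along a sequence.

**Step 4.** *Inequality (1) holds.*

We may assume $r<\infty$. Fix $\delta>0$ and a partition of $\mathcal H_c$ of mesh $\delta/L$. Neither $r+\delta$ nor $-r-\delta$ is a median, so A4 gives
$$F(-r-\delta\mid x)<F(0\mid x)<F(r+\delta\mid x)\qquad\text{for all }x.$$
Hence, by A1, for every cell $Q$ and each sign $\sigma=\pm1$,
$$\mathbb P(X_1\in Q,\ s_1=\sigma,\ |\varepsilon_1|\le r+\delta)>0.\tag{6}$$

Let $n$ be large enough for (2), and suppose that $|u(x)|\ge r+3\delta$ for some $u\in\mathcal U_n$ and $x\in\mathcal H_c$. If $\sigma$ is the sign of $u(x)$, then $\sigma u\ge r+2\delta$ on the cell containing $x$. Each observation in that cell with $s_i=\sigma$ and $|\varepsilon_i|\le r+\delta$ contributes at least $\delta/n$ to $D_n(u)$. Thus
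$$D_n(u)\ge\delta\,\min_{Q,\sigma}\ \frac1n\sum_{i=1}^nI(X_i\in Q,\ s_i=\sigma,\ |\varepsilon_i|\le r+\delta).$$
The right side does not depend on $u$, and it has a positive limit a.s. by (6) and the strong law. By Step 3, such $u$ and $x$ a.s. exist for only finitely many $n$. Hence $\limsup_n\Delta_n(c)\le r+3\delta$ a.s. Letting $\delta\downarrow0$ along a sequence proves Theorem 1. ∎

## Appendix

### A.1 Proof of Theorem 2

Choose $0<c<1/4$ with $K\subset\mathcal H_{2c}$. For $x\in K$, $0<\lambda\le c$ and $1\le k\le d$, set
$$a_k=\frac{f_*(x)-f_*(x-\lambda e_k)}{\lambda},\qquad b_k=\frac{f_*(x+\lambda e_k)-f_*(x)}{\lambda},$$
and let $w_\lambda(x)=\max_k(b_k-a_k)$. By convexity, the $k$th coordinate of $\nabla f_*(x)$ lies in $[a_k,b_k]$.

If $g\in\mathcal S_n$ and $\xi\in\partial g(x)$, then $\xi^k$ lies between the corresponding difference quotients of $g$. These differ from $a_k$ and $b_k$ by at most $2\Delta_n(c)/\lambda$, so
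$$\|\xi-\nabla f_*(x)\|_\infty\le w_\lambda(x)+2\Delta_n(c)/\lambda.\tag{7}$$

Each $w_\lambda$ is continuous on $K$, since $f_*$ is continuous on the open cube. As $\lambda\downarrow0$, the value $w_\lambda(x)$ decreases by convexity, and its limit is zero by differentiability. Dini's theorem states that continuous functions decreasing pointwise to zero on a compact set do so uniformly. Hence $\sup_Kw_\lambda\to0$. Take suprema in (7), let $n\to\infty$ using Theorem 1, and then let $\lambda\downarrow0$. ∎

### A.2 Proof of Proposition 2

The assumptions are immediate, and the medians form the interval $[-1,1]$. By Proposition 1, a.s. every $\mathcal S_n$ is nonempty. Fix $n$, $c$ and $g\in\mathcal S_n$.

Suppose first that $g(X_j)\le-1$ for some $j\le n$. Let $z$ be the center of the cube and put $y=(1-2c)X_j+2cz$. Both $y$ and $z$ lie in $\mathcal H_c$, so convexity gives
$$-\Delta_n(c)\le g(y)\le-(1-2c)+2c\,\Delta_n(c).$$
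Rearranging yields the asserted bound.

Suppose instead that $g(X_i)>-1$ for all $i\le n$. The functions $g_t=1+t(g-1)$ are convex for $t\ge0$. There is a $t_1>1$ such that $g_t(X_i)\ge-1$ for all $i\le n$ and $0\le t\le t_1$. For these $t$,
$$|Y_i-g_t(X_i)|=\begin{cases}t\,|g(X_i)-1|,&Y_i=1,\\ 1+g_t(X_i),&Y_i=-1.\end{cases}$$
Thus $t\mapsto\varphi_n(g_t)$ is affine on $[0,t_1]$. It has a minimum at the interior point $t=1$, so it is constant. The constant function $g_0=1$ therefore belongs to $\mathcal S_n$, and $\Delta_n(c)\ge1$. ∎
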